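# Optimal inference for the panel GARCH model with dynamic covariances when both $N$ and $T$ are large

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the panel GARCH(1,1) model in which the conditional covariances of the $N$ individuals follow the same recursion as their conditional variances. This is the scalar BEKK model, and its intercept matrix holds $N(N+1)/2$ incidental parameters. Under Gaussian errors, we prove that the standard variance-targeting likelihood estimator is inconsistent when $N/T\to\rho\in(0,1)$. It recovers the GARCH coefficient but underestimates the ARCH coefficient, as has long been observed in simulations. We then determine how well any estimator can do. With $n=\min(N,T)$, the optimal rates are $(T\log n)^{-1/2}$ for the ARCH coefficient and $(T\log^3 n)^{-1/2}$ for the GARCH coefficient, and we find the exact minimax constants. A new estimator attains these constants and has a centered normal limit. It needs no restriction on $N/T$ or on the intercept matrix, and no fourth moment of the observations. Its rate for the GARCH coefficient persists under non-Gaussian errors, including multivariate Student errors with more than four degrees of freedom.

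## 1 Introduction

Large systems of volatilities are usually modelled by giving each individual its own level and all individuals the same dynamics. The benchmark is the panel GARCH model
$$
u_{it}=\sqrt{h_{it}}\,\epsilon_{it},\qquad h_{it}=\varpi_{i}+\tau_0u_{i,t-1}^2+\nu_0h_{i,t-1},\tag{1.1}
$$
for $i=1,\dots,N$ and $t=1,\dots,T$ (Pakel et al., 2011). Su and Zhu (2024) analyze this model, with an ARMA mean, when $N$ and $T$ grow at the same rate. They show that variance targeting (VT; Francq et al., 2011) has a bias of order $1/T$, and that a jackknife correction gives centered inference at the rate $(NT)^{-1/2}$. They present this as a first theory for high-dimensional GARCH models.

Their individuals are independent. In portfolio choice and risk management, however, the covariances are the object of interest. Letting the covariances obey the recursion in (1.1) gives, for $u_t=(u_{1t},\dots,u_{Nt})'$,
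$$
u_t=H_t^{1/2}\epsilon_t,\qquad H_t=\Omega+\tau_0u_{t-1}u_{t-1}'+\nu_0H_{t-1}.\tag{1.2}
$$
This is the scalar BEKK model (Engle and Kroner, 1995), whose recursion also underlies the dynamic conditional correlation (DCC) model. Its diagonal is the recursion in (1.1), and the fixed effects now fill the matrix $\Omega$.

Two strands of literature address the estimation of (1.2). The first replaces the unconditional covariance by the sample covariance and maximizes the Gaussian likelihood. Pedersen and Rahbek (2014) give its theory for fixed $N$. Simulations going back to Engle and Sheppard (2001) for the DCC model show that this method underestimates $\tau_0$ when $N$ is large. Pakel et al. (2021) trace the bias to the incidental parameters.

The second strand avoids large matrices when estimating $(\tau_0,\nu_0)$. Pakel et al. (2021) average bivariate likelihoods, and Engle et al. (2019) combine that method with shrinkage. Ding and Zheng (2024) use univariate fits on the way to estimating the unconditional covariance matrix, and they remark that pooling the fits need not improve the rate. As far as we know, no rate better than $T^{-1/2}$ has been established for (1.2), no minimax bound is known for its dynamic parameters when $N\to\infty$, and the inconsistency of VT has not been proved. The joint $(N,T)$ theory of Barigozzi and D'Innocenzo (2026) concerns factor GARCH models, which are a different class.

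This paper asks what a large, dependent cross-section reveals about common volatility dynamics. It makes three contributions.

First, we prove that the VT bias does not vanish. In the Gaussian model with $N/T\to\rho\in(0,1)$, the estimator of $\nu_0$ is consistent. The estimator of $\tau_0$ concentrates strictly below $\tau_0$, and we bound it explicitly. Unlike the bias in Su and Zhu (2024), this bias has order one.

Second, we find the efficiency bound. With $n=\min(N,T)$, no estimator of $(\tau_0,\nu_0)$ can improve on the rates
$$
(T\log n)^{-1/2}\qquad\text{and}\qquad(T\log^3n)^{-1/2},
$$
and we obtain the limiting covariance matrix in closed form. Thus the rate $(NT)^{-1/2}$ is far out of reach in (1.2).

Third, we construct an estimator that attains the bound, uniformly over all positive definite $\Omega$ and for any relative growth of $N$ and $T$. Every estimator that is limited to the rate $T^{-1/2}$ has asymptotic relative efficiency zero against it.

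Section 2 defines the model and the estimators. Section 3 gives the main technical tool, Section 4 states the main results, and Section 5 concludes. All proofs are in the Appendix.

We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms. Inequalities between symmetric matrices refer to the positive semi-definite order. The letters $K$ and $c$ denote positive constants that may change from line to line and do not depend on $N$, $T$ or $\Omega$.

## 2 The model and its estimation methods

### 2.1 The panel GARCH model with dynamic covariances

We observe $u_1,\dots,u_T$ from (1.2). The matrix $\Omega$ is unknown and positive definite. Let $\mathcal F_t$ be the history up to time $t$, and let $H_t^{1/2}$ be any $\mathcal F_{t-1}$-measurable square root of $H_t$. Define
$$
\theta=(\log\tau,\log\nu)',\qquad d_k(\theta)=\tau\nu^{k-1},\qquad R_t(\theta)=\sum_{k=1}^{t-1}d_k(\theta)u_{t-k}u_{t-k}'.
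$$
Put $d_k=d_k(\theta_0)$, $C=\Omega/(1-\nu_0)$, $\pi_0=\tau_0/(1-\nu_0)$ and $\lambda_0=\log(1/\nu_0)$. The recursion starts from an unobserved presample $\{u_r\}_{r\le0}$, so that
$$
H_t=C+\sum_{k\ge1}d_ku_{t-k}u_{t-k}'=C_t+R_t(\theta_0),\qquad C_t=C+\nu_0^{t-1}(H_1-C).\tag{2.1}
$$

With Gaussian errors and a zero presample, the process has the same law as
$$
u_t=\sum_{k=1}^{t-1}a_{tk}u_{t-k}+z_t,\qquad a_{tk}\sim N(0,d_k),\quad z_t\sim N(0,C),\tag{2.2}
$$
where all $a_{tk}$ and $z_t$ are independent. Indeed, both processes have the conditional law $N(0,H_t)$. Random coefficient representations of this kind are known (Tsay, 1987; Pedersen and Wintenberger, 2018).

For large $N$, (2.2) is a dynamic panel whose coefficients are redrawn in every period and shared by all individuals. This suggests the rates. A cross-sectional regression measures $a_{tk}$ with an error of order $N^{-1/2}$, so it detects about $\log N/\lambda_0$ lags. Each detected lag supplies one draw from $N(0,\tau_0\nu_0^{k-1})$. Such a draw carries information $1/2$ about $\log\tau_0$ and $(k-1)^2/2$ about $\log\nu_0$. Summing over $k$ gives the orders $\log N$ and $\log^3N$. The difficulty is to extract this information when $C$ is unknown and arbitrary.

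### 2.2 The variance-targeting method

Let $S_T=T^{-1}\sum_{t=1}^Tu_tu_t'$. Define $\check H_1=S_T$ and
$$
\check H_t=(1-\tau-\nu)S_T+\tau u_{t-1}u_{t-1}'+\nu\check H_{t-1}.
$$
The VT estimator $(\hat\tau_{\rm VT},\hat\nu_{\rm VT})$ minimizes
$$
\sum_{t=1}^T\{\log\det\check H_t+u_t'\check H_t^{-1}u_t\}
$$
over $0\le\nu\le\nu^+$ and $0\le\pi:=\tau/(1-\nu)\le\pi^+$. Here $\nu^+\in(\nu_0,1)$ and $\pi^+\in(\pi_0,1)$ are fixed.

### 2.3 The three-step estimation method

Set
$$
m=\min\{N,\lfloor T/\log^3T\rfloor\},\qquad \ell=\log m,\qquad T_0=\lceil m\ell^2\rceil,\qquad \nu_*=1-\ell^{-1/2}.
$$
Then $\ell/\log n\to1$ and $T_0=o(T)$. The method uses $m$ of the individuals. In this subsection, $u_t$ denotes the subvector of the first $m$ coordinates, which satisfies (2.1) with the corresponding block of $C$.

In the first step, we compute a pilot estimator. Let $S=T_0^{-1}\sum_{t\le T_0}u_tu_t'$. For a matrix $G$, define
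$$
G_{tj}=G+\sum_{k<t,\ k\ne j}\nu_*^{k-1}u_{t-k}u_{t-k}',\qquad q_{tj}=u_{t-j}'G_{tj}^{-1}u_{t-j}.\tag{2.3}
$$
Take $G=S$. For $j=1,2$, let $\tilde d_j$ be the average of $(u_{t-j}'G_{tj}^{-1}u_t/q_{tj})^2$ over those $t\in(T_0,2T_0]$ with $q_{tj}\ge\sqrt m$. The pilot is $\tilde\theta=(\log\tilde d_1,\log(\tilde d_2/\tilde d_1))'$.

In the second step, we construct instruments. Put
$$
\bar\theta=(\log\bar\tau,\log\bar\nu)'=\tilde\theta+2\ell^{-3/2}(1,1)',\qquad \bar d_k=d_k(\bar\theta),\qquad J=\Big\lfloor\frac{\ell-\sqrt\ell}{\log(1/\bar\nu)}\Big\rfloor.
$$
For $t\in\mathcal T=\{2T_0+1,\dots,T-\lceil\sqrt T\rceil\}$ and $j\le J$, let
$$
\bar H_t=\ell^2S+R_t(\bar\theta),\qquad w_{tj}=\bar d_j^{1/2}\bar H_t^{-1}u_{t-j},\qquad W_t=\sum_{j\le J}w_{tj}w_{tj}'.
$$
Each date $t$ is paired with the first later date at which volatility in these directions is low:
$$
\sigma_t=\min\big[T,\ \inf\{r>t:\operatorname{tr}(W_tR_r(\bar\theta))\le1\}\big].\tag{2.4}
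$$

In the third step, we difference out $C$. With $f_j=(1,(j-1)/\ell)'$, define
$$
\Psi(\theta)=\sum_{t\in\mathcal T}\sum_{j\le J}f_j\,w_{tj}'\Big[\{u_tu_t'-R_t(\theta)\}-\{u_{\sigma_t}u_{\sigma_t}'-R_{\sigma_t}(\theta)\}\Big]w_{tj}.\tag{2.5}
$$
The estimator $\hat\theta=(\log\hat\tau,\log\hat\nu)'$ is a root of $\Psi$ in the square
$$
\mathcal N=\{\theta:|\theta-\tilde\theta|_\infty\le\ell^{-3/2}\}.
$$
If a step is undefined or there is no root, $\hat\theta$ is arbitrary. We show that the probability of this event tends to zero.

The event $\{\sigma_t=r\}$ is known at time $r-1$. Hence, at $\theta_0$ and apart from the presample term, both braces in (2.5) have conditional mean $C$, and the incidental parameters cancel. The matrix $S$ only shapes the instruments and need not be accurate.

Removing fixed effects with future observations follows Arellano and Bover (1995), and Meghir and Windmeijer (1999) treat individual effects in the variance. The particular choice (2.4) makes the noise added by differencing negligible, even when $u_t$ has heavy tails.

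## 3 The asymptotics of lagged cross-sections

We impose the following conditions throughout.

**Condition 1.** $\tau_0>0$, $\nu_0>0$ and $\tau_0+\nu_0<1$.

**Condition 2.** $\epsilon_t=s_t\eta_t$. The entries of the vectors $\eta_t$ are i.i.d. with mean zero and variance one. The scalars $s_t>0$ are i.i.d. with ${\rm E}s_t^2=1$. The two sequences and $\mathcal F_0$ are independent, and the laws of $s_t$ and $\eta_{it}$ do not depend on $(N,T)$. For some $\delta>0$, the moments ${\rm E}|\eta_{it}|^{4+\delta}$, ${\rm E}s_t^{4+\delta}$ and ${\rm E}s_t^{-\delta}$ are finite.

**Condition 3.** The presample is $\mathcal F_0$-measurable, and ${\rm E}u_ru_r'\le KC$ for $r\le0$.

Condition 2 covers i.i.d. errors, for which $s_t=1$. It also covers multivariate Student errors with more than four degrees of freedom. Condition 3 covers the zero presample and the stationary solution. The fourth moment of $u_{it}$ may be infinite.

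The next theorem says that each recent cross-section is well separated from all the others. It is stated for any $m$-dimensional subvector with $m\to\infty$. We put $\ell=\log m$ and $p=\lfloor\ell^2\rfloor$, and we define $\nu_*$ as above.

**Theorem 3.1.** *Let $t>p$. Let $G\ge0$ be $\mathcal F_{t-p-1}$-measurable with ${\rm E}\operatorname{tr}(C^{-1}G)\le K\ell^2m$. For every $a>0$ there is $b>0$ such that, for all large $m$ and uniformly in $t$, $j\le p$ and $C$,*
$$
P\big(G\text{ is non-singular and }q_{tj}<m\ell^{-b}\big)\le\ell^{-a}.
$$

**Corollary 3.1.** *In the same setting, let $c_k\ge0$ be possibly random weights. For non-singular $G$, put*
$$
Q_{jk}=(c_jc_k)^{1/2}u_{t-j}'\Big(G+\sum_{i<t}c_iu_{t-i}u_{t-i}'\Big)^{-1}u_{t-k}.
$$
*Then $0\le Q\le I$ and $\sum_{k\ne j}Q_{jk}^2\le1-Q_{jj}$. For $j\le p$, let $\mathcal B$ be the event that $G$ is non-singular, $c_k\le\nu_*^{k-1}$ for all $k$, and $c_j\ge e^{\sqrt\ell}/(Km)$. Then ${\rm E}[(1-Q_{jj})1_{\mathcal B}]=O(\ell^{-a})$ for every $a>0$.*

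## 4 The asymptotics of all estimators

### 4.1 The technical assumptions

**Assumption 4.1.** $n=\min(N,T)\to\infty$.

**Assumption 4.2.** $\epsilon_t\sim N(0,I_N)$, and the presample is zero.

The matrix $\Omega$ may change arbitrarily with $(N,T)$. In particular, strong factors and near-singularity are allowed. Define
$$
D_T=\begin{pmatrix}\sqrt{T\log n}&0\\0&\sqrt{T\log^3n}\end{pmatrix},\qquad
\Sigma_0=\begin{pmatrix}8\lambda_0&-12\lambda_0^2\\-12\lambda_0^2&24\lambda_0^3\end{pmatrix}.
$$
Note that $\Sigma_0=2\Gamma^{-1}$, where $\Gamma=\int_0^{1/\lambda_0}(1,x)'(1,x)\,dx$.

### 4.2 The inconsistency of variance targeting

**Theorem 4.1.** *Suppose that Assumptions 4.1–4.2 hold and $N/T\to\rho\in(0,1)$. There are non-random numbers $\tau_T$, not depending on $\Omega$, such that*
$$
\hat\nu_{\rm VT}\stackrel{p}{\longrightarrow}\nu_0,\qquad\hat\tau_{\rm VT}-\tau_T\stackrel{p}{\longrightarrow}0,
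$$
*and*
$$
0<\liminf\tau_T\le\limsup\tau_T\le\frac{1-\rho}{1-\rho\pi_0}\,\tau_0<\tau_0 .
$$

The number $\tau_T=(1-\nu_0)\pi_T$ is defined in (A.5). The upper bound tends to zero as $\rho\uparrow1$, so VT then misses the ARCH effect entirely. The reason is that standardizing by $S_T$ removes part of the serial dependence in (2.2). This lowers the variance of the random coefficients but preserves their rate of decay.

### 4.3 The efficiency bound

Let $\theta_h=\theta_0+D_T^{-1}h$ for $h\in\mathbb R^2$. Let $\mathcal W$ be a bounded, continuous and non-negative loss function whose sublevel sets are convex and symmetric about zero.

**Theorem 4.2.** *Suppose that Assumptions 4.1–4.2 hold. For every sequence of estimators $\check\theta$,*
$$
\lim_{M\to\infty}\liminf_{n\to\infty}\ \sup_{|h|\le M}\ \sup_{\Omega>0}\ {\rm E}_{\theta_h,\Omega}\,\mathcal W\big(D_T(\check\theta-\theta_h)\big)\ \ge\ {\rm E}\,\mathcal W(Z),\qquad Z\sim N(0,\Sigma_0).\tag{4.1}
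$$
*When $N\le T$, the bound holds even if $C$ is known to equal $I_N$.*

### 4.4 The asymptotics of the three-step estimator

Let $\kappa={\rm E}s_t^4$ and $\overline{s^2}=|\mathcal T|^{-1}\sum_{t\in\mathcal T}s_t^2$. Define
$$
\theta_T=\big(\log(\tau_0\overline{s^2}),\ \log\nu_0\big)'.
$$
If $s_t=1$, then $\kappa=1$ and $\theta_T=\theta_0$.

**Theorem 4.3.** *Suppose that Assumption 4.1 holds. Then:*

*(i) $D_T(\hat\theta-\theta_T)=O_p(1)$.*

*(ii) If ${\rm E}\eta_{it}^4=3$, then $D_T(\hat\theta-\theta_T)\stackrel{d}{\longrightarrow}N(0,\kappa\Sigma_0)$.*

*(iii) $\hat\kappa:=|\mathcal T|^{-1}\sum_{t\in\mathcal T}(u_t'W_tu_t/J)^2\stackrel{p}{\longrightarrow}\kappa$, where $u_t$ is the subvector of Section 2.3.*

*These statements also hold along any sequence of true values converging to $\theta_0$, with $\theta_T$ defined from those values.*

**Corollary 4.1.** *Under Assumptions 4.1–4.2, $\hat\theta$ attains equality in (4.1). In particular,*
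$$
\sqrt{T\log n}\,(\hat\tau-\tau_0)\stackrel{d}{\longrightarrow}N(0,8\tau_0^2\lambda_0),\qquad
\sqrt{T\log^3n}\,(\hat\nu-\nu_0)\stackrel{d}{\longrightarrow}N(0,24\nu_0^2\lambda_0^3).
$$

**Remark 1.** For $N\le T$, ignorance of the $N(N+1)/2$ fixed effects costs nothing to first order. For $N>T$, the individuals beyond the first $T$ do not lower the minimax risk.

**Remark 2.** Under Student errors with more than four degrees of freedom, $\hat\nu$ keeps its rate and has limiting variance $24\kappa\nu_0^2\lambda_0^3$. Whenever $\kappa>1$, the fluctuation of $\overline{s^2}$ dominates the error in $\hat\tau$, and part (i) gives $\sqrt T(\hat\tau-\tau_0)\stackrel{d}{\longrightarrow}N(0,(\kappa-1)\tau_0^2)$. All these variances can be estimated by plugging in $\hat\theta$ and $\hat\kappa$.

## 5 Conclusion

For the Gaussian scalar BEKK model with $N,T\to\infty$, we have determined the optimal accuracy for the dynamic parameters, including the constants, and given an estimator that achieves it. The gain from the cross-section is unbounded but logarithmic. The usual VT estimator is inconsistent when $N/T\to\rho\in(0,1)$.

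The results concern orders $(1,1)$ and a zero conditional mean, so the ARMA part of Su and Zhu (2024) is not treated. Nor is the DCC model. Theorems 4.1 and 4.2 are proved for Gaussian errors, and for general kurtosis of $\eta_{it}$ we obtain rates but no limit law. The tuning sequences in Section 2.3 were chosen for the proofs. Since the asymptotics are in $\log n$, finite-sample use will need a numerical study, which we have not carried out.

## Appendix: Proofs

Each estimator is invariant under non-singular linear transformations of the vector that it uses. We therefore take $C=I$, except in the second half of Section A.3. After taking a subvector and normalizing, we still have $u_t=H_t^{1/2}\epsilon_t$ with a predictable, possibly rectangular, factor satisfying $H_t^{1/2}H_t^{1/2\prime}=H_t$.

Write ${\rm E}_t={\rm E}(\cdot\mid\mathcal F_t)$. All constants are uniform over true values near $\theta_0$. Auxiliary notation is local to each subsection.

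By Bai and Silverstein (2010, Lemma B.26), a vector $\eta$ with i.i.d. standardized entries and finite moments of order $2q$, $q\ge2$, satisfies
$$
{\rm E}|\eta'B\eta-\operatorname{tr}B|^q\le K\|B\|_F^q\tag{A.1}
$$
for non-random $B$. Consequently, for every predictable $B\ge0$,
$$
{\rm Var}(u_t'Bu_t\mid\mathcal F_{t-1})\le K\{\operatorname{tr}(BH_t)\}^2.\tag{A.2}
$$
Since $\sum_kd_k=\pi_0<1$, induction in (2.1) gives ${\rm E}u_tu_t'\le KI$ for all $t$.

### A.1 Proofs of Theorem 3.1 and Corollary 3.1

Write $\xi\prec y$ if for every $a$ there is $b$ such that $P(|\xi|>\ell^by)\le\ell^{-a}$ for large $m$. This holds whenever ${\rm E}|\xi|\le\ell^Ky$. The relation is preserved under products and under sums of at most $\ell^K$ terms.

Put $z_r=H_r^{-1}u_r$ and $a_{rk}=d_ku_{r-k}'z_r$. By (2.1),
$$
u_r=z_r+\sum_{k\ge1}a_{rk}u_{r-k},\qquad{\rm E}_{r-1}z_rz_r'=H_r^{-1}\le I,\qquad{\rm E}a_{rk}^2\le d_k.
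$$
The last bound uses $d_ku_{r-k}u_{r-k}'\le H_r$.

Let $X$ and $Z$ be the $m\times p$ matrices with columns $u_r$ and $z_r$ for $t-p\le r<t$. Moving the lags inside this window to the left side gives a unit triangular matrix $A$, with $\|A\|\prec1$, such that $XA$ has columns
$$
z_r+o_r,\qquad o_r=\sum_{k:\,r-k<t-p}a_{rk}u_{r-k}.
$$

We estimate $Y=Z'XA$. Let $r$ and $r'$ lie in the window. For $i<t-p$ we have ${\rm E}(z_r'u_i)^2\le Km$, so Cauchy–Schwarz gives ${\rm E}|z_r'o_{r'}|\le K\sqrt m$. Similarly, ${\rm E}(z_r'z_{r'})^2\le m$ for $r\ne r'$. Moreover,
$$
{\rm E}\operatorname{tr}(I-H_r^{-1})\le\sum_k{\rm E}\min(1,d_k|u_{r-k}|^2)\le K\ell.
$$
With (A.1), this gives $|z_r|^2-ms_r^2\prec\sqrt m$. Hence $\|Y-m\operatorname{diag}(s_r^2)\|\prec\sqrt m$. Since $s_r^{-2}\prec1$ by Condition 2, we obtain $\|Y^{-1}\|\prec1/m$.

Set $V'=AY^{-1}Z'$, so that $V'X=I_p$. The measurability of $G$ implies ${\rm E}\operatorname{tr}\{Z'(G+I)Z\}\le Kp\ell^2m$. Therefore
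$$
\operatorname{tr}\{V'(G+I)V\}\prec1/m.
$$
Let $v$ be the column of $V$ that corresponds to $u_{t-j}$. Then $v'u_{t-j}=1$, and $v$ is orthogonal to the other vectors in the window. Also, $\sum_{p<k<t}\nu_*^{k-1}|u_{t-k}|^2$ has mean at most $Km\ell^{1/2}\nu_*^p=o(1)$. It follows that $v'G_{tj}v\prec1/m$. Finally, $1=(v'u_{t-j})^2\le q_{tj}\,v'G_{tj}v$, which proves the theorem.

For the corollary, $Q=B'(G+BB')^{-1}B$, where $B$ has columns $c_k^{1/2}u_{t-k}$. Thus $0\le Q\le I$ and $\sum_kQ_{jk}^2\le Q_{jj}$, which gives the first claims. On $\mathcal B$, the Sherman–Morrison formula and monotonicity of the inverse give $1-Q_{jj}\le(1+c_jq_{tj})^{-1}$. Now apply the theorem, noting that $e^{\sqrt\ell}$ exceeds every power of $\ell$. ∎

### A.2 Proof of Theorem 4.1

Let $U$ be the $T\times N$ data matrix. By (2.2), we may write $U=A^{-1}Z$. Here $Z$ has i.i.d. standard normal entries, and $A$ is an independent unit lower triangular matrix with $A_{t,t-k}=-a_{tk}$. Given $A$, the columns of $U$ are i.i.d. $N(0,\Lambda)$ with $\Lambda=(A'A)^{-1}$. We have
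$$
{\rm E}\operatorname{tr}\Lambda\le T/(1-\pi_0),\qquad{\rm E}\operatorname{tr}A'A\le2T.
$$

Define the non-random number $\gamma>0$ by
$$
{\rm E}\operatorname{tr}\bar P=N,\qquad\text{where }\bar P=F^{-1}\text{ and }F=I+\gamma A'A.
$$
Jensen's inequality, applied to the eigenvalues of $A'A$ and then to those of $\Lambda$, yields
$$
\frac{T/N-1}{2}\le\gamma\le\frac{T/N-1}{1-\pi_0}.\tag{A.3}
$$
The rows of $A$ are independent, and deleting one row changes $\operatorname{tr}\bar P$ by at most one. The Efron–Stein inequality therefore gives ${\rm Var}(\operatorname{tr}\bar P)\le T$.

**Step 1: the projection $P=U(U'U)^{-1}U'$ is close to $\bar P$.** We show the following. For each $\varepsilon>0$ there is an event $\mathcal G$, of probability at least $1-\varepsilon$ for large $T$, such that all $A$-measurable vectors $x$ and $y$ satisfy
$$
{\rm E}\big[1_{\mathcal G}|x'(P-\bar P)y|^4\mid A\big]\le K\big(x'\bar Px\cdot y'\bar Py/T\big)^2.\tag{A.4}
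$$
Here $K$ depends on $\varepsilon$. Approximations of this form are familiar for random projections (Dereziński et al., 2020). We give a leave-one-out proof because the spectrum of $\Lambda$ is not bounded.

Include in $\mathcal G$ the conditions
$$
\operatorname{tr}\Lambda\le KT,\qquad\operatorname{tr}A'A\le KT,\qquad|\operatorname{tr}\bar P-N|\le K\sqrt T.
$$
Then at least $(1+\rho)T/2$ eigenvalues $\mu_k$ of $\Lambda$ lie in a fixed interval $[c,K]$. Condition on $A$ and pass to the eigenbasis of $\Lambda$. In this basis,
$$
M:=U'U=\sum_k\mu_kz_kz_k',\qquad P_{kl}=\sqrt{\mu_k\mu_l}\,z_k'M^{-1}z_l,
$$
with independent $z_k\sim N(0,I_N)$. Also, $\bar P$ is diagonal with entries $g_k=\psi_k(1/\gamma)$, where $\psi_k(x)=\mu_kx/(1+\mu_kx)$.

Let $M_k$ and $M_{kl}$ omit the indicated terms from $M$. Put $q_k=z_k'M_k^{-1}z_k$ and $\chi=\operatorname{tr}M^{-1}$. The smallest singular value of an $n_1\times N$ standard Gaussian matrix is at least $\sqrt{n_1}-\sqrt N-x$ with probability at least $1-e^{-x^2/2}$ (Davidson and Szarek, 2001). Hence, with probability tending to one, $M_{kl}\ge cTI$ for all $k,l$, and $\operatorname{tr}M\le KT^2$. Add these conditions to $\mathcal G$. They imply $c\le\chi\le K$.

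Below, $\|\cdot\|_4$ denotes the conditional $L_4$-norm restricted to $\mathcal G$. By (A.1) and the bound $0\le\operatorname{tr}M_k^{-1}-\chi\le\|M_k^{-1}\|$,
$$
\|q_k-\chi\|_4+\|z_k'M_{kl}^{-1}z_l\|_4\le KT^{-1/2}\qquad(k\ne l).
$$
By a union bound, we may add to $\mathcal G$ that $q_k\ge\chi/2$ for all $k$. The Sherman–Morrison formula gives
$$
P_{kk}=\psi_k(q_k),\qquad
P_{kl}=\frac{\sqrt{\mu_k\mu_l}\;z_k'M_{kl}^{-1}z_l}{(1+\mu_kq_k)(1+\mu_lz_l'M_{kl}^{-1}z_l)}.
$$

Since $\sum_kP_{kk}=N$ and a fixed fraction of the $\mu_k$ lie in $[c,K]$,
$$
cT|\chi-1/\gamma|\le\Big|\sum_k\psi_k(\chi)-\operatorname{tr}\bar P\Big|\le K\sum_k|q_k-\chi|+K\sqrt T.
$$
Thus $\|q_k-1/\gamma\|_4\le KT^{-1/2}$. We also have $|P_{kk}-g_k|\le\gamma g_k|q_k-1/\gamma|$ and $z_l'M_{kl}^{-1}z_l\ge q_l\ge c$. Together, these bounds give
$$
\|(P-\bar P)_{kl}\|_4\le K(g_kg_l/T)^{1/2}\qquad\text{for all }k,l.
$$

The diagonal terms of $x'(P-\bar P)y$ now satisfy (A.4) by the Minkowski and Cauchy–Schwarz inequalities. For the off-diagonal terms, multiply the $z_k$ by independent random signs. This preserves their law and the event $\mathcal G$, and it multiplies $P_{kl}$ by the product of two signs. Applying (A.1) to the signs, and then Minkowski's inequality, bounds the fourth moment by
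$$
K\Big(\sum_{k\ne l}x_k^2y_l^2\|P_{kl}\|_4^2\Big)^2.
$$
This proves (A.4).

**Step 2: the autoregression associated with $\bar P$.** Return to the original basis. Given $A$, let $\zeta\sim N(0,\bar P)$. Let $b_{tk}$ be the coefficients, and $v_t$ the residual variance, in the regression of $\zeta_t$ on $\zeta_{t-1},\dots,\zeta_1$. Define
$$
\pi_T=1-N^{-1}\sum_t{\rm E}v_t=N^{-1}\sum_t{\rm E}(\bar P_{tt}-v_t).\tag{A.5}
$$

Split the indices into those before $t$ and the rest, and write
$$
A=\begin{pmatrix}A_1&0\\-\Xi&A_2\end{pmatrix}.
$$
Let $e$ be the first unit vector of the second block. Completing the square in the density of $\zeta$ gives
$$
v_t=e'(I+\gamma A_2'A_2)^{-1}e,\qquad{\rm E}(\zeta_t\mid\zeta_{<t},A)=\alpha'\Xi\zeta_{<t},\qquad\alpha=\gamma A_2(I+\gamma A_2'A_2)^{-1}e.
$$
The first row of $A_2$ is $e'$. Therefore
$$
1/F_{tt}\le v_t\le1/(1+\gamma),\qquad e'\alpha=\gamma v_t,\qquad|\alpha|^2\le\gamma v_t.
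$$

For $i<t\le r$ we have $d_{r-i}=\nu_0^{r-t}d_{t-i}$. Hence $\Xi=D_2^{1/2}YD_1^{1/2}$, where $D_1=\operatorname{diag}(d_{t-i})$, $D_2=\operatorname{diag}(\nu_0^{r-t})$, and $Y$ is a standard Gaussian matrix independent of $(A_1,A_2)$. With $\vartheta_t=|D_2^{1/2}\alpha|$, it follows that
$$
b_{tk}=\vartheta_td_k^{1/2}\xi_{tk},\qquad\xi_{tk}\sim N(0,1),\qquad\gamma/F_{tt}\le\vartheta_t,\qquad\vartheta_t^2\le\gamma/(1+\gamma).\tag{A.6}
$$

Next we bound $\pi_T$ from above. By the Schur complement formula, the upper left block of $\bar P$ is
$$
\bar P_1=\{I+\gamma A_1'A_1+\Xi'(\gamma^{-1}I+A_2A_2')^{-1}\Xi\}^{-1}.
$$
Put $B=D_1^{1/2}\bar P_1D_1^{1/2}$. Then
$$
\bar P_{tt}-v_t=(D_2^{1/2}\alpha)'\,YBY'\,(D_2^{1/2}\alpha).
$$
Condition on $(A_1,A_2)$. After an orthogonal rotation of the rows of $Y$, we can write
$$
B=\Big(B_0+\sum_i\omega_iy_iy_i'\Big)^{-1},
$$
with $B_0>0$, $\omega_i\ge0$ and independent standard normal vectors $y_i$. Sign symmetry gives ${\rm E}y_i'By_j=0$ for $i\ne j$. Gaussian integration by parts gives
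$$
{\rm E}y_i'By_i={\rm E}\big[\operatorname{tr}B-\omega_i\{(\operatorname{tr}B)\,y_i'By_i+y_i'B^2y_i\}\big]\le{\rm E}\operatorname{tr}B.
$$
Thus ${\rm E}(YBY')\le({\rm E}\operatorname{tr}B)I$ conditionally on $(A_1,A_2)$. By (A.6),
$$
{\rm E}(\bar P_{tt}-v_t)\le\frac{\gamma}{1+\gamma}\sum_{k<t}d_k\,{\rm E}\bar P_{t-k,t-k}.
$$
Summing over $t$ and using (A.3), we get
$$
\pi_T\le\frac{\gamma\pi_0}{1+\gamma},\qquad\limsup\pi_T\le\frac{(1-\rho)\pi_0}{1-\rho\pi_0}.\tag{A.7}
$$

For a lower bound, condition on all coordinates of $\zeta$ except $\zeta_{t-1}$. This shows that
$$
\bar P_{tt}-v_t\ge\frac{b_{t1}^2}{F_{t-1,t-1}}\ge\frac{\gamma^2\tau_0\xi_{t1}^2}{F_{tt}^2F_{t-1,t-1}}.
$$
Since ${\rm E}F_{tt}\le K$, the right side exceeds some $c>0$ with probability at least $1/2$. Hence $\pi_T$ is bounded away from zero.

Finally, each $v_t$ is at most one and is decreasing in $F$, and $\prod_tv_t=1/\det F$. Deleting a row $a'$ of $A$ therefore changes $\sum_tv_t$ by at most the change in $\log\det F$, which is at most $\gamma|a|^2$. The Efron–Stein inequality gives
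$$
\sum_tv_t=N(1-\pi_T)+O_p(\sqrt T).\tag{A.8}
$$

**Step 3: expansion of the criterion.** Work on $\mathcal G$. Put $x_t=S_T^{-1/2}u_t$, so that $x_r'x_t=TP_{rt}$ and $|x_t|^2\le T$. In these coordinates,
$$
\check H_t=(1-\pi+\pi\nu^{t-1})I+\sum_{k<t}\tau\nu^{k-1}x_{t-k}x_{t-k}'.
$$
Dropping $\pi\nu^{t-1}I$ changes the criterion by $O(T)$, uniformly in the parameters. Let $p$ be the smallest integer with $(\nu^+)^p\le T^{-10}$. Dropping the lags beyond $p$ changes each summand by $o(1)$.

Let $X_t$ have the columns $x_{t-k}$ for $k\le\min(p,t-1)$. Let $b_t$ collect the corresponding $b_{tk}$, and put $D=\operatorname{diag}(\tau\nu^{k-1})$. The $t$-th summand becomes
$$
N\log(1-\pi)+\log\det\Big(I+\frac{D^{1/2}X_t'X_tD^{1/2}}{1-\pi}\Big)+\min_a\Big\{\frac{|x_t-X_ta|^2}{1-\pi}+a'D^{-1}a\Big\},\tag{A.9}
$$
where $a_k=0$ if $D_{kk}=0$.

Put $e_t=x_t-X_tb_t$. By (A.6), with probability tending to one, $e_t$ differs from $x_t-\sum_{k<t}b_{tk}x_{t-k}$ by at most $T^{-2}$ for all $t$. The coefficient vector $\beta_t$ of the latter expression satisfies $\beta_t'\bar P\beta_t=v_t$ and $(\bar P\beta_t)_r=0$ for $r<t$. Hence (A.4) and (A.8) give
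$$
\sum_t|e_t|^2=NT\{1-\pi_T+o_p(1)\}.\tag{A.10}
$$

Let $P_{(t)}$ and $\bar P_{(t)}$ be the principal blocks indexed by the columns of $X_t$. By (A.4), each entry of $\bar P_{(t)}^{-1/2}(P_{(t)}-\bar P_{(t)})\bar P_{(t)}^{-1/2}$ has fourth moment at most $K/T^2$. A union bound gives $P_{(t)}\ge\bar P_{(t)}/2$ for all $t$, outside an event of vanishing probability. Also,
$$
\|A\|\le1+\sum_k\max_t|a_{tk}|=O_p(\sqrt{\log T}).
$$
So, with $L=\log^3T$ and outside an event of vanishing probability,
$$
(T/L)I\le X_t'X_t\le TI\qquad\text{and}\qquad\vartheta_t\ge1/L\qquad\text{for all }t.
$$

Let $\varrho_t=e_t'X_t(X_t'X_t)^{-1}X_t'e_t$. Apply (A.4) with $y=\beta_t$ and with $x$ ranging over the columns of $\bar P_{(t)}^{-1/2}$, padded with zeros. This gives $\sum_t\varrho_t=O_p(T\log T)$. Moreover, for every $a$,
$$
|x_t-X_ta|^2\ge|e_t|^2-2\varrho_t+\tfrac12|X_t(a-b_t)|^2.
$$

Up to an additive constant and an error $O(T)$, the criterion is thus $\Phi(\pi)+\mathcal D(\pi,\nu)+\mathcal E(\pi,\nu)$. Here
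$$
\Phi(\pi)=NT\log(1-\pi)+\frac{\sum_t|e_t|^2}{1-\pi},
$$
$\mathcal D$ is the sum of the log-determinants in (A.9), and $\mathcal E$ is the remainder. Uniformly in the parameters,
$$
0\le\mathcal D\le KT\log^2T,\qquad
\mathcal E(\pi,\nu)\ge\sum_t\sum_{k\le\min(p,t-1)}\frac{b_{tk}^2}{2L/T+\tau\nu^{k-1}}-O_p(T\log T).\tag{A.11}
$$
For $\pi$ and $\nu$ bounded away from zero, we also have, uniformly,
$$
\mathcal E(\pi,\nu_0)\le O_p(T\log T),\qquad
\mathcal D(\pi,\nu)=\frac{T\log^2T}{2\log(1/\nu)}\{1+o(1)\}.\tag{A.12}
$$
The first bound follows by taking $a=b_t$ and using (A.6). The second holds because, for $t>p$, the log-determinant lies between $\sum_{k\le p}\log(1+T\tau\nu^{k-1}/L)$ and $\sum_{k\le p}\log(1+KT\tau\nu^{k-1})$.

**Step 4: the minimizer.** Let $(\hat\pi,\hat\nu_{\rm VT})$ be the minimizer. Comparison with $(\pi_T,\nu_0)$ gives $\Phi(\hat\pi)\le\Phi(\pi_T)+o_p(NT)$. The function $\log(1-\pi)+(1-\pi_T)/(1-\pi)$ has a uniformly well-separated minimum at $\pi_T$. So (A.10) gives $\hat\pi-\pi_T=o_p(1)$. In particular, $\hat\pi$ is bounded away from zero.

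Now compare with $(\hat\pi,\nu_0)$. Fix $0<\nu_1<\nu_0<\nu_2$. By (A.11)–(A.12), the event $\hat\nu_{\rm VT}\ge\nu_2$ has vanishing probability, since it raises $\mathcal D$ by at least $cT\log^2T$.

To exclude $\hat\nu_{\rm VT}\le\nu_1$, take $k=1+\lceil\log T/\log(1/\nu_1)\rceil\le p$. Then $\tau\nu^{k-1}\le1/T$ for all $\nu\le\nu_1$, whereas $d_k\ge cT^{-1+\iota}$ with $\iota=1-\log\nu_0/\log\nu_1>0$. Markov's inequality, applied to the number of dates with $\xi_{tk}^2\le4/L$, shows that $\sum_{t>k}\xi_{tk}^2\ge T/L$ with probability tending to one. So (A.6) and (A.11) give $\mathcal E\ge cT^{1+\iota}/L^4$ for $\nu\le\nu_1$. This exceeds $\mathcal D(\hat\pi,\nu_0)+\mathcal E(\hat\pi,\nu_0)$.

Since $\varepsilon$ was arbitrary, $\hat\nu_{\rm VT}\to\nu_0$ in probability and $\hat\tau_{\rm VT}=(1-\nu_0)\pi_T+o_p(1)$. The bounds on $\pi_T$ from Step 2 complete the proof. ∎

### A.3 Proof of Theorem 4.2

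**The case $N\le T$.** Fix $C=I_N$. In this subsection put $\ell=\log n$, $J=\lfloor(\ell-\sqrt\ell)/\lambda_0\rfloor$ and $f_k=(1,(k-1)/\ell)'$. Use symmetric square roots, and let $y_{tk}=d_k^{1/2}H_t^{-1/2}u_{t-k}$. The Gram matrix $Q_t$ of these vectors is the matrix of Corollary 3.1 with $m=n$, $G=I$ and $c_k=d_k$.

The conditional covariance under $\theta_h$ is $H_t^{1/2}(I+B_t)H_t^{1/2}$, where
$$
B_t=\sum_{k<t}\delta_ky_{tk}y_{tk}',\qquad\delta_k=\exp\big(h'f_k/\sqrt{T\ell}\big)-1.
$$
Define its leading part
$$
B_t^\circ=(T\ell)^{-1/2}\sum_{k\le\min(J,t-1)}(h'f_k)\,y_{tk}y_{tk}'.
$$

For any real numbers $x_k$,
$$
\Big\|\sum_kx_ky_{tk}y_{tk}'\Big\|_F^2=\sum_{k,l}x_kx_lQ_{t,kl}^2\le\sum_kx_k^2Q_{t,kk}.
$$
Also, ${\rm E}Q_{t,kk}\le\min(1,Kn\nu_0^k)$ under $\theta_0$. Hence $\|B_t^\circ\|_F^2\le K/T$, and
$$
\sum_t{\rm E}\|B_t-B_t^\circ\|_F^2\le\frac{K}{T\ell}+\frac K\ell\sum_{k>J}\Big(1+\frac k\ell\Big)^2e^{Kk/\sqrt{T\ell^3}}\min(1,Kn\nu_0^k)=O(\ell^{-1/2}).
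$$
For $t>\ell^2$, Corollary 3.1 gives
$$
{\rm E}\Big|T\ell\|B_t^\circ\|_F^2-\sum_{k\le J}(h'f_k)^2\Big|=o(1).
$$
The first $\ell^2$ dates are negligible because $T\ge n$. Therefore, in probability,
$$
\sum_t\|B_t\|_F^2\to h'\Gamma h,\qquad\sum_t\|B_t^\circ\|_F^2\to h'\Gamma h,\qquad\max_t\|B_t\|_F\to0.
$$

With $\check B_t=I-(I+B_t)^{-1}$, the log-likelihood ratio equals
$$
\frac12\sum_t(\epsilon_t'\check B_t\epsilon_t-\operatorname{tr}\check B_t)+\frac12\sum_t\{\operatorname{tr}\check B_t-\log\det(I+B_t)\}.
$$
The second term tends to $-h'\Gamma h/4$, because $x/(1+x)-\log(1+x)=-x^2/2+O(|x|^3)$. In the first term, $\check B_t$ may be replaced by $B_t^\circ$. Indeed, the difference is a martingale whose predictable variation, $\frac12\sum_t\|\check B_t-B_t^\circ\|_F^2$, tends to zero in probability.

The resulting sum has the form $h'\Delta_T$, with $\Delta_T$ free of $h$. Its predictable variation tends to $h'\Gamma h/2$, and (A.1) gives the Lyapunov condition. By the martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1),
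$$
\log\frac{dP_{\theta_h}}{dP_{\theta_0}}=h'\Delta_T-\tfrac12h'\Sigma_0^{-1}h+o_p(1),\qquad\Delta_T\stackrel{d}{\longrightarrow}N(0,\Sigma_0^{-1}).\tag{A.13}
$$
The local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) states that, under (A.13), every estimator sequence satisfies
$$
\sup_{\mathcal H}\ \liminf\ \max_{h\in\mathcal H}\ {\rm E}_{\theta_h}\mathcal W\big(D_T(\check\theta-\theta_h)\big)\ge{\rm E}\,\mathcal W(Z),
$$
where $\mathcal H$ ranges over finite sets. This proves (4.1) for $N\le T$.

**The case $N>T$.** Let $(U_1,U_2)$ be the data matrix generated with $C=I_N$, where $U_1$ is $T\times T$. The block $U_1$ follows the $T$-dimensional model with $C=I_T$ and is almost surely invertible.

Fix a $T\times(N-T)$ matrix $B$ and $\varepsilon>0$. The matrix $(U_1,U_1B+\varepsilon U_2)$ arises from a non-singular linear transformation of the individuals. It therefore follows the model with the same $\theta$ and some positive definite intercept.

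Now draw $B$ independently, with standard normal entries. We have
$$
U_1B+\varepsilon U_2=U_1(B+\varepsilon U_1^{-1}U_2).
$$
Given $(U_1,U_2)$, the law of $B+\varepsilon U_1^{-1}U_2$ converges in total variation to that of $B$ as $\varepsilon\to0$. By dominated convergence, for each $(N,T)$ and each finite set $\mathcal H$ we can choose $\varepsilon$ so that the transformed data are within total variation distance $1/T$ of $(U_1,U_1B)$ for all $h\in\mathcal H$.

Since $\mathcal W$ is bounded, the supremum over $\Omega$ of the risk is at least the risk of $\check\theta(U_1,U_1B)$, minus $o(1)$. This is an estimator in the $T$-dimensional experiment augmented by the ancillary variable $B$. That experiment satisfies (A.13) with $n=T$, which completes the proof. ∎

### A.4 Proofs of Theorem 4.3 and Corollary 4.1

**Step 1: the matrix $S$ and the pilot.** For a unit vector $v$ we have $v'H_tv\ge1$. The Paley–Zygmund inequality gives $P(|v'u_t|\ge1/2\mid\mathcal F_{t-1})\ge c$. Azuma's inequality then gives $P(|S^{1/2}v|<c')\le e^{-c'T_0}$ for some $c'>0$.

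A $1/m$-net of the unit sphere has at most $(3m)^m=e^{o(T_0)}$ points, and $\|S^{1/2}\|\le(\operatorname{tr}S)^{1/2}=O_p(\sqrt m)$. Hence $S\ge cI$ with probability tending to one. Also, $\nu_0^{T_0}{\rm E}\operatorname{tr}(H_1-I)\to0$. So the $\mathcal F_{T_0}$-measurable event
$$
\mathcal A_0=\{S\ge cI,\ \ C_t\le2I\text{ for all }t>T_0\}
$$
has probability tending to one.

On $\mathcal A_0$, consider a date retained in the pilot, and put $v=G_{tj}^{-1}u_{t-j}/q_{tj}$. Then $v'u_{t-j}=1$ and $v'G_{tj}v=1/q_{tj}\le m^{-1/2}$. Since $0\le H_t-d_ju_{t-j}u_{t-j}'\le KG_{tj}$,
$$
{\rm E}_{t-1}(v'u_t)^2=d_j+O(m^{-1/2}).
$$
By (A.2), the conditional variance of $(v'u_t)^2$ is bounded. Retention is a predictable event. By Theorem 3.1 and Markov's inequality, at least $T_0/2$ dates are retained with probability tending to one. Therefore $\tilde\theta-\theta_0=O_p(m^{-1/2})$.

Let
$$
\mathcal A=\mathcal A_0\cap\{|\tilde\theta-\theta_0|_\infty\le\ell^{-3/2}/2\}\in\mathcal F_{2T_0}.
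$$
All later statements and expectations are restricted to $\mathcal A$, and $m$ is taken large.

**Step 2: the instruments.** We have $J/\ell\to1/\lambda_0$. For $\theta\in\mathcal N$,
$$
e^{-3k\ell^{-3/2}}\le d_k(\theta)/\bar d_k\le e^{-k\ell^{-3/2}},\qquad|f_k|\,d_k(\theta)\le K\ell^{1/2}\bar d_k.\tag{A.14}
$$
In particular, $R_t(\theta_0)\le R_t(\bar\theta)$ and $H_t\le\bar H_t$.

Let $Q_t$ be the matrix of Corollary 3.1 with $G=\ell^2S$ and $c_k=\bar d_k$, and put $\beta_t=\sum_{j\le J}(1-Q_{t,jj})$. Then
$$
w_{tj}'\bar H_tw_{tk}=Q_{t,jk}\quad(j,k\le J),\qquad\bar d_k^{1/2}w_{tj}'u_{t-k}=Q_{t,jk}\quad(j\le J,\ k<t).
$$
The corollary gives ${\rm E}\beta_t=O(\ell^{-a})$ for every $a$. Since $\beta_t\le J$, the same holds for ${\rm E}\beta_t^2$. Furthermore,
$$
\operatorname{tr}(W_t\bar H_t)\le J,\qquad\operatorname{tr}W_t\le J/(c\ell^2)\le K/\ell.\tag{A.15}
$$

Let $O_t=(w_{tj}'H_tw_{tk})_{j,k\le J}$. Then $0\le O_t\le I$ and $O_{t,jj}\ge(d_j/\bar d_j)Q_{t,jj}^2$. By (A.14),
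$$
\operatorname{tr}(I-O_t)\le K(\ell^{1/2}+\beta_t).\tag{A.16}
$$

**Step 3: the paired dates.** Continue the process beyond $T$, and for now omit the cap at $T$ in (2.4). Fix $t$ and put $y_r=\operatorname{tr}(W_tR_r(\bar\theta))$. This variable is $\mathcal F_{r-1}$-measurable for $r\ge t$. By (A.15), $y_t\le J$ and
$$
{\rm E}_{r-1}y_{r+1}=\bar\nu y_r+\bar\tau\operatorname{tr}(W_tH_r)\le(\bar\tau+\bar\nu)y_r+K/\ell.
$$
When $y_r>1$, the right side is at most $\varrho y_r$ for a fixed $\varrho<1$. Iterating on the events $\{\sigma_t>r\}$ gives
$$
P(\sigma_t-t>k)\le K\ell\varrho^k,\qquad{\rm E}(\sigma_t-t)\le K\log\ell.\tag{A.17}
$$
The probability that the cap binds for some $t\in\mathcal T$ is at most $KT\ell\varrho^{\sqrt T}\to0$. We may therefore use the uncapped dates.

Let $n_r=\#\{t\in\mathcal T:\sigma_t=r\}$. The dates paired with $r$ are distinct and precede $r$, so their waiting times sum to at least $n_r^2/2$. Hence
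$$
{\rm E}\sum_rn_r^2\le KT\log\ell.\tag{A.18}
$$

**Step 4: the estimating function at $\theta_T$.** Fix one coordinate of $f_j$, denote it by $\phi_j$, and put $B_t=\sum_{j\le J}\phi_jw_{tj}w_{tj}'$. Then $0\le B_t\le KW_t$. Write $R_t=R_t(\theta_0)$, so that $R_t(\theta_T)=\overline{s^2}R_t$. The chosen coordinate of $\Psi(\theta_T)$ equals $I_1+I_2-I_3+I_4+I_5$. With sums over $t\in\mathcal T$, these terms are
$$
\begin{aligned}
I_1&=\sum_t\{u_t'B_tu_t-s_t^2\operatorname{tr}(B_tH_t)\},\\
I_2&=\sum_t(s_t^2-1)\operatorname{tr}(B_tC_t)+\sum_t(s_t^2-\overline{s^2})\operatorname{tr}(B_tR_t),\\
I_3&=\sum_t\{u_{\sigma_t}'B_tu_{\sigma_t}-\operatorname{tr}(B_tH_{\sigma_t})\},\\
I_4&=\sum_t\operatorname{tr}\{B_t(C_t-C_{\sigma_t})\},\\
I_5&=(\overline{s^2}-1)\sum_t\operatorname{tr}(B_tR_{\sigma_t}).
\end{aligned}
$$

The first sum in $I_2$ is a martingale of order $O_p(\sqrt T/\ell)$, by (A.15). In the second sum, we may subtract $\sum_{j\le J}\phi_jd_j/\bar d_j$ from each trace, because this quantity does not depend on $t$. Since
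$$
\operatorname{tr}(B_tR_t)=\sum_{j\le J}\phi_j\sum_k(d_k/\bar d_k)Q_{t,jk}^2,
$$
what remains is predictable and bounded by $K\beta_t$ in absolute value. As $\overline{s^2}-1=O_p(T^{-1/2})$, we get $I_2=o_p(\sqrt T)$.

For $I_3$, group the terms by the value $r$ of $\sigma_t$. The matrix $\tilde B_r=\sum_{t:\sigma_t=r}B_t$ is predictable. By (2.4) and (A.15), it satisfies $\operatorname{tr}(\tilde B_rH_r)\le Kn_r$. So $I_3$ is a martingale sum, and (A.2) and (A.18) give $I_3=O_p(\sqrt{T\log\ell})$.

Next, $I_4=o_p(1)$ by (2.1) and (A.15). Finally, $I_5=O_p(\sqrt T)$ by (2.4). Thus all terms other than $I_1$ are $o_p(\sqrt{T\ell})$.

For $x\in\mathbb R^2$, the corresponding linear combination of the two versions of $I_1$ is
$$
\sum_ts_t^2(\eta_t'M_t\eta_t-\operatorname{tr}M_t),\qquad M_t=\sum_{j\le J}(x'f_j)\,H_t^{1/2\prime}w_{tj}w_{tj}'H_t^{1/2}.
$$
By (A.16) and $0\le O_t\le I$,
$$
\|M_t\|_F^2=\sum_{j,k\le J}(x'f_j)(x'f_k)O_{t,jk}^2=\sum_{j\le J}(x'f_j)^2+O(\ell^{1/2}+\beta_t),
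$$
and $\|M_t\|_F^2\le K\ell$. Now (A.1) yields
$$
\Psi(\theta_T)=O_p(\sqrt{T\ell}).\tag{A.19}
$$

If ${\rm E}\eta_{it}^4=3$, the $t$-th summand has conditional variance $2\kappa\|M_t\|_F^2$. The sum of these variances, divided by $T\ell$, converges in probability to $2\kappa x'\Gamma x$. The Lyapunov condition follows from (A.1) with $q=2+\delta/2$. Therefore
$$
(T\ell)^{-1/2}\Psi(\theta_T)\stackrel{d}{\longrightarrow}N(0,2\kappa\Gamma).\tag{A.20}
$$

**Step 5: the root.** Let $\Delta=\operatorname{diag}(1,\ell)$. Since $\{\partial d_k(\theta)/\partial\theta'\}\Delta^{-1}=d_k(\theta)f_k'$,
$$
-\frac{\partial\Psi(\theta)}{\partial\theta'}\Delta^{-1}=\sum_{t\in\mathcal T}\sum_{j\le J}\sum_kf_jf_k'\,d_k(\theta)\big\{(w_{tj}'u_{t-k})^2-(w_{tj}'u_{\sigma_t-k})^2\big\},
$$
where terms involving the presample are omitted.

By (A.14) and Corollary 3.1, the first squares contribute $\sum_{j\le J}f_jf_j'+O\{\ell^{1/2}(1+\beta_t)\}$ at date $t$. By (A.14) and (2.4), the second squares contribute $O(\ell^{1/2})$. Both bounds are uniform over $\mathcal N$. Hence
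$$
\sup_{\theta\in\mathcal N}\Big\|\frac1{T\ell}\frac{\partial\Psi(\theta)}{\partial\theta'}\Delta^{-1}+\Gamma\Big\|=o_p(1).
$$

Consider the map
$$
x\mapsto x+\Gamma^{-1}(T\ell)^{-1}\Psi(\theta_T+\Delta^{-1}x)
$$
on the convex set $\Delta(\mathcal N-\theta_T)$. It has Lipschitz constant $o_p(1)$. With probability tending to one, this set contains the ball of radius $\ell^{-3/2}/4$ about zero. By (A.19), the value of the map at zero is $O_p\{(T\ell)^{-1/2}\}=o_p(\ell^{-3/2})$.

The contraction principle now shows that, with probability tending to one, $\Psi$ has exactly one root in $\mathcal N$. This root satisfies
$$
\sqrt{T\ell}\,\Delta(\hat\theta-\theta_T)=\Gamma^{-1}(T\ell)^{-1/2}\Psi(\theta_T)+o_p(1).
$$
Since $\ell/\log n\to1$, (A.19) and (A.20) prove parts (i) and (ii).

By (A.1) and (A.16), $u_t'W_tu_t/J-s_t^2\to0$ in $L_2$, uniformly in $t\in\mathcal T$. The law of large numbers for $s_t^4$ then gives part (iii). All bounds above are uniform in $\Omega$ and over true values near $\theta_0$, which proves the last assertion of the theorem.

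Under Assumption 4.2, part (ii) holds with $\kappa=1$ along every sequence $(\theta_h,\Omega)$ with $|h|\le M$. The risk of $\hat\theta$ therefore converges to ${\rm E}\,\mathcal W(Z)$, uniformly over such pairs. This gives equality in (4.1). The delta method gives the two limits in Corollary 4.1. ∎
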